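# When Least-squares Smoothing of a Missing Value Correlation Matrix Is Nearly Best in All Unitarily Invariant Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

The least-squares approximation of an improper correlation matrix by a proper one is optimal in the Frobenius norm, but it is mostly used in analyses that depend on eigenvalues and eigenvectors. Its behavior in other norms is studied for the available-case correlation matrix of $n$ variables in $N$ cases. The scores are assumed to be sub-Gaussian, with bounded kurtosis of linear combinations and population eigenvalues bounded away from zero. They are missing independently and completely at random, with the observation probabilities and the expected missing fraction bounded away from zero. If $N$ exceeds a constant times $\log n$, then with high probability the least-squares solution is within a constant factor of the nearest correlation matrix in all unitarily invariant norms simultaneously. It moves no eigenvalue by more than $O(1+n/N)$, however strong the common factors are, and alternating projections compute it to accuracy $\varepsilon$ in $O((1+n/N)\log(n/\varepsilon))$ steps. A block of complete variables may be held fixed. Its order is arbitrary for the eigenvalue bound, and may be up to a small multiple of $N$ for the other results.

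Key words: missing value correlation, nearest correlation matrix, smoothing, unitarily invariant norm, Lagrange multipliers, alternating projections.

---

Correlations that are estimated one pair at a time, as happens with incomplete or dichotomous data, need not form a non-negative definite matrix. Such an improper $n\times n$ matrix $R$ is usually smoothed before it is factored. One way is to shrink it towards the identity (Devlin, Gnanadesikan & Kettenring, 1975; Higham, Strabić & Šego, 2016). Another is to delete its negative eigenvalues and rescale the result (Knol & Berger, 1991).

Knol and Ten Berge (1987) proposed to smooth by least squares, with the option of holding fixed the correlations among $n_1$ complete variables $(0\le n_1<n)$. We call the set $\{1,\dots,n_1\}$, if it is not empty, and each singleton $\{i\}$, $i>n_1$, a *block*. For a block $b$, let $J_b$ be the coordinate projector and $X_b$ the corresponding principal submatrix of a matrix $X$. Put $\Delta(X)=\sum_bJ_bXJ_b$. The smoothed matrix $G^*$ is the symmetric matrix that minimizes

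$$e(G)=\tfrac12\operatorname{tr}(G-R)^2\quad\text{subject to}\quad G\ge0,\quad\Delta(G)=\Delta(R).\tag{1}$$

Here $X\ge Y$ means that $X-Y$ is non-negative definite.

Much subsequent work concerns the computation of $G^*$ (Higham, 2002; Malick, 2004; Qi & Sun, 2006). Write $X=X_+-X_-$ for the decomposition of a symmetric matrix into its positive and negative parts. In the dual form given by Malick, Higham's alternating projections method is

$$D_0=0,\qquad D_{k+1}=\Delta\big((R-D_k)_-\big),\qquad G_k=(R-D_k)_+.\tag{2}$$

Less is known about the question that decides whether the method should be used: how much does it disturb the structure that is to be analyzed? For approximation by a matrix of lower rank the answer is classical. The least-squares solution is best in every unitarily invariant norm (Mirsky, 1960). For (1), the standard guarantee is only that projection does not increase the Frobenius distance to a feasible matrix. This is the property used for incomplete data in "Order-optimal cosine similarity matrix calibration" (2026). With $N$ cases it permits eigenvalues to move by an amount of order $n/\sqrt N$.

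Higham and Strabić (2016) bound the Frobenius distance from $R$ to $G^*$, and Hansen (2026) studies the repair of large matrices with random specification errors. Spectral error bounds are available for unsmoothed missing value estimators (Cai & Zhang, 2016; Lounici, 2014). To retain an error bound in another norm after smoothing, the usual device is to replace least squares by minimization of that norm (Datta & Zou, 2017; Wegkamp & Zhao, 2016, sec. 2.3).

This paper shows that, in a standard missing value model, the single matrix $G^*$ serves for all unitarily invariant norms, up to a constant. The model has positive parameters $\psi,L,q,\nu$.

(A1) The $N$ cases are independent and identically distributed, with correlation matrix $C\ge\psi I$. The standardized score vector $x$ satisfies $\mathbb E\exp(x_i^2/L^2)\le2$ for all $i$, and $\mathbb E(u'x)^4\le L^4(u'Cu)^2$ for all $u$.

(A2) Each score on variable $i$ is observed with probability $q_i\ge q$, independently of all scores and all other observation indicators. Moreover, $q_i=1$ for $i\le n_1$, and $\sum_i(1-q_i)\ge\nu n$.

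Assumption (A1) holds in every normal factor model with unique variances at least $\psi$. It does not restrict the number of factors, and the largest eigenvalue of $C$ may be of order $n$.

Let $\chi_{ai}$ indicate that score $x_{ai}$ is observed, and put $N_{ij}=\sum_a\chi_{ai}\chi_{aj}$. Let $m_i$ and $s_i$ be the mean and standard deviation, with divisor $N_{ii}$, of the observed scores on variable $i$. We consider the available-case correlations (cf. Little & Rubin, 2002, chap. 3)

$$r_{ij}=\frac1{N_{ij}}\sum_a\chi_{ai}\chi_{aj}\frac{(x_{ai}-m_i)(x_{aj}-m_j)}{s_is_j}.\tag{3}$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $|||\cdot|||$ for an arbitrary unitarily invariant norm. Throughout, $\gamma=1+n/N$.

**Theorem 1.** Assume (A1) and (A2). There is a constant $K$, depending only on $\psi,L,q,\nu$, with the following property. If $n\ge2$ and $N\ge K\log n$, then with probability at least $1-e^{-N/K}$ the matrix (3) is defined and all of the following hold.

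(a) If $n_1\le N/K$ or $n\ge KN$, then
$$|||G^*-R|||\le K\,|||G-R|||$$
for every proper correlation matrix $G$ and every unitarily invariant norm. In particular, $|||G^*-C|||\le(K+1)\,|||R-C|||$.

(b) Whatever the value of $n_1$, we have $\|G^*-R\|\le K\gamma$, and $\sum_j(g^*_{ij}-r_{ij})^2\le K\gamma$ for every $i>n_1$.

(c) If $n\ge KN$, then $\|G-R\|\ge\gamma/K$ for every proper correlation matrix $G$.

(d) If $n_1\le N/K$, the iteration (2) satisfies $\|G_k-G^*\|_F\le\varepsilon$ whenever $0<\varepsilon\le1$ and $k\ge K\gamma\log(n/\varepsilon)$.

When $n$ and $N$ are of the same order, (b) replaces the bound of order $\sqrt n$ given by the projection property with a constant. We shall see that the two older procedures can move $R$ by an amount of order $n$ in this situation. In the next section the upper bounds are derived from a deterministic condition on $R$, which is then verified for (3).

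## A ridge condition

In this section $R$ is any symmetric matrix. We say that $R$ satisfies the *ridge condition* with parameters $t>0$ and $\mu\ge0$ if

$$R+t(I-J_b)\ge\mu J_b\qquad\text{for every block }b.\tag{4}$$

For a singleton, (4) says that a variable retains residual variance at least $\mu$ when it is regressed on the others, after $t$ has been added to their variances. The condition implies $R\ge-tI$, but it places no upper bound on $R$. Its importance is that it bounds the Lagrange multipliers of (1). Define

$$\mathcal D=\{D:\ D=\Delta(D),\ 0\le D\le tI\},\qquad T(D)=\Delta\big((R-D)_-\big).$$

**Lemma 1.** Under (4), $T$ maps $\mathcal D$ into itself. There is a $D^*\in\mathcal D$ such that, with $B^*=(R-D^*)_-$,

$$G^*=(R-D^*)_+,\qquad D^*=\Delta(B^*),\qquad G^*-R=B^*-D^*.\tag{5}$$

*Proof.* Let $D\in\mathcal D$ and $B=(R-D)_-$. Clearly $T(D)\ge0$. Let $d>0$ be an eigenvalue of $B_b$, with unit eigenvector $v$, extended by zeroes outside $b$. Put $x=Bv/d$. Then $x=v+w$ with $J_bw=0$. Because $x$ lies in the range of $B$, (4) gives

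$$x'Bx=x'(D-R)x\le t|x|^2+t|w|^2=t(1+2|w|^2).$$

On the other hand, the Cauchy-Schwarz inequality gives

$$x'Bx\ge\frac{(x'Bv)^2}{v'Bv}=d|x|^4\ge d(1+2|w|^2).$$

Hence $d\le t$, and $T(D)\in\mathcal D$.

By Brouwer's theorem, the continuous map $T$ has a fixed point $D^*\in\mathcal D$. The matrix $\tilde G=(R-D^*)_+=R+B^*-D^*$ is then feasible for (1). For any feasible $G$ we have $\operatorname{tr}D^*(G-\tilde G)=0$. Since $B^*\tilde G=0$, it follows that

$$\operatorname{tr}(\tilde G-R)(G-\tilde G)=\operatorname{tr}B^*G\ge0.$$

Therefore $e(G)\ge e(\tilde G)+\frac12\|G-\tilde G\|_F^2$, and $\tilde G=G^*$. ∎

The matrix $B^*$ is the certificate of Shapiro (1985) that Knol and Ten Berge used, and $-D^*$ is their $\Theta$. No Slater condition was needed here, so the fixed block may be singular. Now put

$$H=2t(G^*+2tI)^{-1},\qquad\beta=\frac{2t}{2t+\mu}.$$

**Lemma 2.** Under (4), $\Delta(H)\le\beta I$, and $\sum_j(g^*_{ij}-r_{ij})^2\le2t\,r_{ii}$ for every $i>n_1$.

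*Proof.* Scalars stand for multiples of the identity. Let $s>2t$. By (4),

$$R-D^*+s\ \ge\ J_b(s+\mu-D^*)J_b+(s-2t)(I-J_b),$$

and the right-hand side is positive definite. Hence $[(R-D^*+s)^{-1}]_b\le(s+\mu-D_b^*)^{-1}$. From the eigen-decomposition of $R-D^*$ we have $s-B^*>0$ and

$$(R-D^*+s)^{-1}=(G^*+s)^{-1}+(s-B^*)^{-1}-s^{-1}.$$

Consequently

$$[(G^*+s)^{-1}]_b+[(s-B^*)^{-1}]_b\le s^{-1}+(s+\mu-D_b^*)^{-1}.\tag{6}$$

Every positive definite $X$ satisfies $[X^{-1}]_b\ge(X_b)^{-1}$. As $B_b^*=D_b^*$, (6) yields

$$[(G^*+s)^{-1}]_b\le s^{-1}-\mu(s-D_b^*)^{-1}(s+\mu-D_b^*)^{-1}\le\frac1s-\frac{\mu}{s(s+\mu)}=\frac1{s+\mu}.$$

Letting $s\downarrow2t$ proves the first assertion.

Next let $b=\{i\}$, $d=b^*_{ii}$ and $y=\sum_{j\ne i}(b^*_{ij})^2$. By (5), $y$ is the sum to be bounded. The Schur complement formula gives

$$0<1/[(s-B^*)^{-1}]_{ii}\le s-d-y/s.$$

Also $[(G^*+s)^{-1}]_{ii}\ge1/(r_{ii}+s)$. Inserting both inequalities in (6), we find

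$$\frac y{s^3}\le\frac1{s-d-y/s}-\frac1{s-d}\le\frac1s-\frac1{r_{ii}+s}\le\frac{r_{ii}}{s^2}.$$

Letting $s\downarrow2t$ completes the proof. ∎

Let $\lambda_j(X)$ be the $j$th largest eigenvalue of $X$, and let $\|X\|_{(k)}$ be the sum of its $k$ largest singular values. We use three standard facts (Bhatia, 1997, chaps. 3 and 4). Firstly, if $\|X\|_{(k)}\le\|Y\|_{(k)}$ for all $k$, then $|||X|||\le|||Y|||$ in every unitarily invariant norm. Secondly, $\operatorname{tr}VX\le\|X\|_{(k)}$ whenever $0\le V\le I$ and $\operatorname{tr}V\le k$. Thirdly, $\|\Delta(X)\|_{(k)}\le\|X\|_{(k)}$.

**Theorem 2.** Let $R$ satisfy (4).

(a) We have $\|G^*-R\|\le2t$, and $(\lambda_j(R)-t)_+\le\lambda_j(G^*)\le\lambda_j(R)_+$ for all $j$.

(b) If $\mu>0$, then for every $G\ge0$ and every unitarily invariant norm,
$$|||G^*-R|||\le(2+4t/\mu)\,|||R_-|||\le(2+4t/\mu)\,|||G-R|||.$$

(c) The iteration (2) satisfies $\|G_k-G^*\|_F\le t\sqrt n\,\beta^{k/2}$.

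*Proof.* Part (a) follows from (5), Weyl's inequalities, and the bounds $0\le D^*\le tI$ and $0\le B^*\le2tI$.

To prove (b), let $P$ be the projector onto the null space of $G^*$. Then $P\le H$, so $\Delta(P)\le\beta I$ by Lemma 2. From (5),

$$B^*=PB^*P=P(D^*-R)P\le PD^*P+PR_-P.\tag{7}$$

Let $Q$ project onto $k$ leading eigenvectors of $B^*$, and put $W=\Delta(PQP)$. Then $0\le W\le\Delta(P)\le\beta I$ and $\operatorname{tr}W\le k$. Therefore $0\le PWP\le\beta I$ and $\operatorname{tr}PWP=\operatorname{tr}W\Delta(P)\le\beta k$. It follows that

$$\operatorname{tr}QPD^*P=\operatorname{tr}WB^*=\operatorname{tr}(PWP)B^*\le\beta\|B^*\|_{(k)}.$$

Taking the trace of (7) against $Q$ gives $(1-\beta)\|B^*\|_{(k)}\le\|R_-\|_{(k)}$. Since $\|G^*-R\|_{(k)}\le2\|B^*\|_{(k)}$, the first inequality in (b) follows. For the second, note that $G-R\ge-R$. Hence the $j$th singular value of $G-R$ is at least $\lambda_j(R_-)$.

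To prove (c), let $D\in\mathcal D$, $G=(R-D)_+$ and $V=D^*-D$. Then

$$D^*-T(D)=V-\Delta(G-G^*).\tag{8}$$

Take orthonormal eigenbases $(u_j)$ of $R-D$ and $(v_l)$ of $R-D^*$, with eigenvalues $a_j$ and $a_l^*$. As in the derivative formula used by Qi and Sun (2006), introduce the divided differences

$$\omega_{jl}=\frac{(a_j)_+-(a_l^*)_+}{a_j-a_l^*},$$

with $\omega_{jl}=1$ if $a_j=a_l^*$. Then $u_j'(G-G^*)v_l=\omega_{jl}\,u_j'Vv_l$. Because $a_j\ge-2t$,

$$\frac{(a_l^*)_+}{(a_l^*)_++2t}\le\omega_{jl}\le1.$$

Put $\tau=\operatorname{tr}V(G-G^*)=\sum_{j,l}\omega_{jl}(u_j'Vv_l)^2$. The bounds on $\omega_{jl}$ give

$$\|G-G^*\|_F^2\le\tau\le\|V\|_F^2,\qquad\tau\ge\operatorname{tr}V^2(I-H)\ge(1-\beta)\|V\|_F^2,$$

where the last step uses Lemma 2 and $V^2=\Delta(V^2)$. By (8),

$$\|D^*-T(D)\|_F^2\le\|V\|_F^2-2\tau+\tau\le\beta\|V\|_F^2.$$

By Lemma 1 this applies to every $D_k$. Since $\|D^*-D_0\|_F\le t\sqrt n$, (c) follows. ∎

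## The ridge condition for missing value correlations

From now on, until Theorem 1 has been proved, (A1) and (A2) are assumed. Since (3) is invariant under changes of location and scale, we take the population means to be 0 and the variances to be 1. Note that $\psi\le1\le L$. All constants depend only on $\psi,L,q,\nu$, unless stated otherwise.

Put $\hat q_i=N_{ii}/N$, $\alpha_i=q_i/(\hat q_is_i)$ and $\kappa_i=1/q_i-1$. Define $N\times n$ matrices $Y$ and $U$ by

$$y_{ai}=\frac{\chi_{ai}(x_{ai}-m_i)}{\hat q_is_i\sqrt N},\qquad u_{ai}=\frac{\chi_{ai}-\hat q_i}{\hat q_i\sqrt N}.$$

Let $S=Y'Y$, $\Xi=U'U$, $\Lambda=\operatorname{Diag}(\Xi)$ and $\Xi_0=\Xi-\Lambda$. Then $1+\xi_{ij}=N_{ij}/(N\hat q_i\hat q_j)$, so that $S_{ij}=r_{ij}(1+\xi_{ij})$. With $\circ$ denoting the element-wise product, we obtain the exact identity

$$R=S-R\circ\Xi=S-\Lambda-Z,\qquad Z=R\circ\Xi_0.\tag{9}$$

Observe that $\operatorname{Diag}(S)=I+\Lambda$ and $\Delta(Z)=0$. The first $n_1$ rows and columns of $\Lambda$ and $Z$ vanish.

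**Lemma 3.** There are constants $K_1,K_2$ with the following property. For each $\eta\in(0,1]$ there is a $c>0$, depending also on $\eta$, such that with probability at least $1-c^{-1}n^2e^{-cN}$ the above quantities are defined and, for all $i$ and $j$,

$$|r_{ij}-c_{ij}|\le\eta,\quad|m_i|\le\eta,\quad|\alpha_i-1|\le\eta,\quad|\xi_{ii}-\kappa_i|\le\eta,\tag{10}$$

$$\|\Lambda\|\le1/q,\quad\|\Xi\|\le K_1\gamma,\quad\|Z\|\le K_2\gamma,\quad\textstyle\sum_jz_{ij}^2\le K_2\gamma.\tag{11}$$

*Proof.* The quantities in (10) are smooth functions of the sample averages of $\chi_i\chi_j$, $\chi_i\chi_jx_i$ and $\chi_i\chi_jx_ix_j$, where $i=j$ is allowed. The differences in (10) vanish when the averages equal their expectations. The functions are uniformly Lipschitz in a fixed neighborhood of those expectations, because $q_i\ge q$. The summands are sub-exponential by (A1). Bernstein's inequality and a union bound therefore give (10).

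From (10), $\xi_{ii}\le1/q$, $S_{ii}=1/\hat q_i\le2/q$ and $|r_{ij}|\le2$. The matrix $[\chi_{ai}-q_i]$ has independent, centered elements bounded by 1. With probability at least $1-2e^{-N}$, its norm is at most an absolute constant times $\sqrt N+\sqrt n$ (Vershynin, 2018, Theorem 4.4.5). Centering its columns does not increase the norm, so $\|\Xi\|\le K_1\gamma$.

It follows that $\|\Xi_0\|\le K_1\gamma$ and $\sum_j\xi_{ij}^2\le\xi_{ii}\|\Xi\|\le K_1\gamma/q$. This bounds the rows of $Z$. Finally, by (9),

$$Z=S\circ\Xi_0-R\circ\Xi_0\circ\Xi_0.$$

Schur's inequality $\|S\circ X\|\le\max_iS_{ii}\,\|X\|$ for $S\ge0$ (Horn & Johnson, 1991, sec. 5.5) bounds the norm of the first term by $2K_1\gamma/q$. The second term is symmetric, with absolute row sums at most $2K_1\gamma/q$. ∎

The next lemma shows that a small block cannot be predicted too well from the other variables when the regression weights are small. The method of truncation followed by symmetrization is familiar from lower bounds for empirical second moments (cf. Mendelson, 2015). Write $\kappa_b$ for the common value of $\kappa_i$ in block $b$, and $|b|$ for the size of $b$. For $v,z\in\mathbb R^n$ put

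$$h_a(v,z)=\sum_j\frac{\chi_{aj}}{q_j}(v_jx_{aj}-z_j).$$

**Lemma 4.** There are constants $\theta\in(0,1]$ and $c>0$ such that, for each block with $|b|\le\theta^2N$, the following holds with probability at least $1-e^{-cN}$. For all $v,z$ satisfying

$$|J_bv|=1,\quad|J_bz|\le1,\quad|(I-J_b)v|\le\theta/\sqrt\gamma,\quad|(I-J_b)z|\le\theta/\sqrt\gamma,\tag{12}$$

we have $N^{-1}\sum_ah_a(v,z)^2\ge\kappa_b+\frac34\psi$.

*Proof.* Drop the index $a$, and put $\zeta_j=\chi_j/q_j-1$. These variables are independent and centered, have variances $\kappa_j$, and are bounded by $1/q$. Write $h=h^{(0)}+h^{(1)}$, where

$$h^{(0)}=v'x-\textstyle\sum_jz_j,\qquad h^{(1)}=\sum_j\zeta_j(v_jx_j-z_j).$$

Then

$$\mathbb Eh^2=v'Cv+\big(\textstyle\sum_jz_j\big)^2+\sum_j\kappa_j(v_j^2+z_j^2)\ \ge\ \sigma^2,\qquad\sigma^2=\psi+\kappa_b\le1/q.$$

By (A1) and Minkowski's inequality, $\mathbb E(h^{(0)})^4\le(L+1)^4(\mathbb Eh^2)^2$. Conditioning on $x$ and using $|v|^2,|z|^2\le2$, we also have

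$$\mathbb E(h^{(1)})^4\le3q^{-4}\,\mathbb E\big[\textstyle\sum_j(v_jx_j-z_j)^2\big]^2\le192L^4q^{-4}.$$

Since $\mathbb Eh^2\ge\psi$, there is a constant $K_3$, independent of $\theta$, with $\mathbb Eh^4\le K_3(\mathbb Eh^2)^2$.

Let $\phi(y)=\min(y^2,M^2)$, so that $\phi(y)\ge y^2-y^4/M^2$. The variable $\tilde h=\sigma h/(\mathbb Eh^2)^{1/2}$ satisfies $|\tilde h|\le|h|$. Hence, for a sufficiently large constant $M$,

$$\mathbb E\phi(h)\ge\mathbb E\phi(\tilde h)\ge\sigma^2-K_3\sigma^4/M^2\ge\sigma^2-\psi/12.\tag{13}$$

Let $\Gamma$ be the supremum of $\mathbb E\phi(h)-N^{-1}\sum_a\phi(h_a)$ over (12). The function $\phi$ is $2M$-Lipschitz and vanishes at 0. With independent random signs $\epsilon_a$, the symmetrization and contraction inequalities (Boucheron, Lugosi & Massart, 2013, chap. 11) give

$$\mathbb E\Gamma\le4M\,\mathbb E\sup\frac1N\sum_a\epsilon_ah_a\le8M\,\frac{\sqrt{|b|}+\theta\sqrt{n/\gamma}}{\sqrt{qN}}\le\frac{16M\theta}{\sqrt q}.$$

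The middle step is the Cauchy-Schwarz inequality, applied separately inside and outside $b$. It uses that $h_a$ is linear in $(v,z)$, with coefficients whose second moments are at most $1/q$.

Choose $\theta$ so that $\mathbb E\Gamma\le\psi/12$. Replacing one case changes $\Gamma$ by at most $M^2/N$. By the bounded differences inequality, $\Gamma\le\psi/6$ with probability at least $1-\exp(-N\psi^2/(72M^4))$. Together with (13) and $h_a^2\ge\phi(h_a)$, this proves the lemma. ∎

We now fix

$$\eta=\min\Big\{\frac{q\psi}{12},\ \frac{\psi\nu}{4(1+2K_1)}\Big\}.\tag{14}$$

Let $\Omega$ be the event on which (10) and (11) hold, together with the conclusion of Lemma 4 for all blocks with $|b|\le\theta^2N$.

**Lemma 5.** There is a constant $K_5\ge1$ such that, if $\theta^2N\ge1$, then on $\Omega$ condition (4) holds with $t=K_5\gamma$ and $\mu=0$. If in addition $n_1\le\theta^2N$, it holds with $t=K_5\gamma$ and $\mu=\psi/4$.

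*Proof.* First let $|b|\le\theta^2N$. For $u\in\mathbb R^n$ write $u=u_b+w$, with $u_b=J_bu$. We claim that

$$u'Su\ge(\kappa_b+\eta+\psi/2)|u_b|^2-\frac{8\gamma}{q\theta^2}|w|^2.\tag{15}$$

This is clear if $u_b=0$. Otherwise put $v_j=\alpha_ju_j$ and $z_j=m_jv_j$, and scale $u$ so that $|J_bv|=1$. Then

$$u'Su=N^{-1}\textstyle\sum_ah_a(v,z)^2,\qquad(1-\eta)|u_b|\le1.$$

If $|w|\le\theta/(2\sqrt\gamma)$, then (10) implies (12). Lemma 4 and (14) then give

$$u'Su\ge(1-\eta)^2(\kappa_b+\tfrac34\psi)|u_b|^2\ge(\kappa_b+\eta+\psi/2)|u_b|^2.$$

If $|w|>\theta/(2\sqrt\gamma)$, the right-hand side of (15) is negative, because its first term is at most $2/q$. This proves (15).

Next, $u'\Lambda u\le(\kappa_b+\eta)|u_b|^2+|w|^2/q$. Moreover $u_b'Zu_b=0$ and $|Zu_b|^2\le K_2\gamma|u_b|^2$. The latter holds by (11) for a singleton, and because $Zu_b=0$ for the fixed block. Hence

$$u'Zu\le2\sqrt{K_2\gamma}\,|u_b||w|+K_2\gamma|w|^2\le\tfrac\psi4|u_b|^2+(1+4/\psi)K_2\gamma|w|^2.$$

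Put $K_4=8/(q\theta^2)+1/q$ and $K_5=K_4+(1+4/\psi)K_2$. Then (9) yields

$$u'Ru\ge\tfrac\psi4|u_b|^2-K_5\gamma|w|^2.$$

Only the fixed block can have $|b|>\theta^2N$. For that block $\Lambda u_b=Zu_b=0$. Since $S\ge0$, we then have $u'Ru\ge-w'(\Lambda+Z)w\ge-K_5\gamma|w|^2$. ∎

## A lower bound for all smoothing procedures

The factor in Theorem 2(b) grows with $n/N$. To obtain a factor that does not, we show that every proper matrix is far from $R$ when $n/N$ is large. Put $c_0=\psi\nu/2$ and $K_6=4/(q\psi\nu)$.

**Lemma 6.** If $n\ge K_6N$, then on $\Omega$ we have $\operatorname{tr}R_-\ge c_0n$, and every proper correlation matrix $G$ satisfies

$$\|G-R\|_{(k)}\ge c_0n\min(k/N,1),\qquad k=1,\dots,n.\tag{16}$$

*Proof.* Put $E=R-C$, and rewrite (9) as

$$R=S-(C-\psi I)\circ\Xi-\psi\Lambda-E\circ\Xi.$$

Let $Q$ be a projector of rank $N$ whose range contains the rows of $Y$. Then $\operatorname{tr}QS=\operatorname{tr}S=n+\operatorname{tr}\Lambda$. By the Schur product theorem, $(C-\psi I)\circ\Xi$ is non-negative definite, and its trace is $(1-\psi)\operatorname{tr}\Lambda$. Further, $\psi\operatorname{tr}Q\Lambda\le N/q$. Since $\Xi$ has rank at most $N$,

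$$|\operatorname{tr}Q(E\circ\Xi)|\le\eta\sqrt N\,\|\Xi\|_F\le\eta N\|\Xi\|\le2\eta K_1n.$$

Finally, $\operatorname{tr}\Lambda\ge(\nu-\eta)n$, by (A2) and (10). Collecting these bounds and using (14), we obtain

$$\operatorname{tr}QR\ge n+\psi\nu n-\eta(1+2K_1)n-N/q\ge(1+c_0)n.$$

Hence $\operatorname{tr}R_-=\operatorname{tr}R_+-n\ge c_0n$. As $\operatorname{tr}QG\le n$, we also have $\|G-R\|_{(N)}\ge c_0n$. The other values of $k$ follow because $\|X\|_{(k)}$ is non-decreasing and $\|X\|_{(k)}/k$ is non-increasing in $k$. ∎

*Proof of Theorem 1.* Take $K$ large. Then $N\ge K\log n$ implies $\theta^2N\ge1$. By Lemmas 3 and 4 and a union bound over the blocks, it also implies that $\Omega$ has probability at least $1-e^{-N/K}$. We work on $\Omega$.

Part (b) follows from Lemma 5, Lemma 2 and Theorem 2(a). Part (c) follows from (16) with $k=1$. Part (d) follows from Lemma 5 and Theorem 2(c), since $t\le2K_5n$ and $1/\beta=1+\psi/(8K_5\gamma)$.

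For (a), suppose first that $n<K_6N$. For large $K$ the hypothesis then gives $n_1\le N/K\le\theta^2N$. Theorem 2(b) applies, with a factor of at most $2+16K_5(1+K_6)/\psi$.

Suppose next that $n\ge K_6N$. For $k\le N$, Theorem 2(a) and (16) give

$$\|G^*-R\|_{(k)}\le2kt\le4K_5\,\frac{kn}N\le\frac{4K_5}{c_0}\|G-R\|_{(k)}.$$

For $k>N$, note that $G^*$ and $G$ are non-negative definite with trace $n$. By (16),

$$\|G^*-R\|_{(k)}\le\|G-R\|_{(k)}+2n\le(1+2/c_0)\|G-R\|_{(k)}.$$

These inequalities for all $k$ imply the assertion for every unitarily invariant norm. Taking $G=C$ and applying the triangle inequality gives the last statement of (a). ∎

## Other element-wise estimators

Tetrachoric and rank-based correlations do not have the form (3). Neither do product-moment correlations whose means and variances are recomputed for each pair. For these the ridge condition can be obtained directly from the estimation error.

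**Theorem 3.** Let $n_1=0$, and let $R$ be symmetric with unit diagonal. Let $C$ be a proper correlation matrix in which every variable has squared multiple correlation at most $1-\psi$ with the others, where $\psi>0$. Put $E=R-C$ and $\rho^2=\max_i\sum_je_{ij}^2$. Then

$$\|G^*-C\|\le3\|E\|+2\rho^2/\psi.\tag{17}$$

Moreover, for every $G\ge0$ and every unitarily invariant norm,

$$|||G^*-R|||\le\big(2+8\|E\|/\psi+16\rho^2/\psi^2\big)\,|||G-R|||.$$

*Proof.* We may assume $E\ne0$. The hypothesis on $C$ means that $u'Cu\ge\psi u_i^2$ for all $u$ and $i$. Let $w$ be $u$ with its $i$th element replaced by zero. As $e_{ii}=0$,

$$u'Ru\ge\psi u_i^2-2\rho|u_i||w|-\|E\||w|^2.$$

Completing the square shows that (4) holds with $(t,\mu)=(\|E\|+\rho^2/\psi,\ 0)$, and also with $(t,\mu)=(\|E\|+2\rho^2/\psi,\ \psi/2)$. Apply Theorem 2(a) to the first pair and Theorem 2(b) to the second. ∎

Whenever the largest element-wise error is of order $(\log n/N)^{1/2}$, the last term in (17) is of order $n\log n/N$ for fixed $\psi$. This applies to the estimator based on Kendall's tau in an elliptical copula model. For that estimator, Wegkamp and Zhao (2016, Theorems 2.2 and 2.3) bound $\|E\|$, with high probability, by a quantity of order

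$$(\|C\|\,n\log n/N)^{1/2}+n\log n/N.$$

They obtain a proper estimator with this accuracy by minimizing the spectral norm. By (17), ordinary least-squares smoothing attains the same order when $\psi$ is bounded away from zero.

## Two examples

The first example compares $G^*$ with the two older procedures. Take normal data with $C=\frac12(I+\mathbf 1\mathbf 1')$, $n_1=0$, and all $q_i$ equal to a fixed $q<1$. Let $N\to\infty$ with $n/N\ge K_6$ fixed. By Lemma 3, the largest element of $|R-C|$ tends to zero in probability. Hence both $\lambda_1(R)$ and $\mathbf 1'R\mathbf 1/n$ equal $n/2+o_P(n)$. On $\Omega$ we have $\operatorname{tr}R_-\ge c_0n$ and $R_-\le tI$, where $t$ is now a constant.

Minimal shrinking gives $G=(R+aI)/(1+a)$, with $a=\|R_-\|\in[c_0,t]$. Therefore

$$\mathbf 1'G\mathbf 1/n\le(\lambda_1(R)+t)/(1+c_0).$$

Deleting negative eigenvalues and rescaling gives $G=WR_+W$. Here $W$ is diagonal with $w_{ii}^2=1/(1+y_i)$, and $y_i=(R_-)_{ii}\in[0,t]$. Since $1/(1+y_i)\le1-y_i/(1+t)$,

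$$\mathbf 1'G\mathbf 1/n\le\lambda_1(R)\Big(1-\frac{c_0}{1+t}\Big).$$

Thus, with probability tending to one, both procedures underestimate the variance of the total score by a fixed fraction. Both lie at a spectral distance of order $n$ from $R$ and from $C$. In contrast, $\|G^*-R\|$ stays bounded, by Theorem 1(b).

The second example shows that near-optimality requires some hypothesis. Let $n=2k\ge4$, $n_1=0$, $\rho=n^{-1/2}$, and

$$R=\begin{bmatrix}\mathbf 1\mathbf 1'&\rho I\\ \rho I&I\end{bmatrix}.$$

Setting the off-diagonal blocks to zero gives a proper matrix at spectral distance $n^{-1/2}$. Because $G^*$ is unique, it is invariant under simultaneous permutations of the two sets of variables. Hence

$$G^*=\begin{bmatrix}(1-g)\mathbf 1\mathbf 1'+gI&aI+c\mathbf 1\mathbf 1'\\ aI+c\mathbf 1\mathbf 1'&(1-h)\mathbf 1\mathbf 1'+hI\end{bmatrix}.$$

Non-negative definiteness requires $g\ge0$, $0\le h\le k/(k-1)\le2$ and $gh\ge a^2$. The choice $(g,a,c,h)=(\rho^2,\rho,0,1)$ is feasible, so

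$$2(k-1)(\rho-a)^2\le\|G^*-R\|_F^2\le k(k-1)\rho^4=(k-1)\rho^2/2.$$

It follows that $a\ge\rho/2$ and $g\ge\rho^2/8$. Thus $\|G^*-R\|\ge(k-1)g\ge1/32$, which exceeds the smallest attainable spectral distance by a factor of at least $\sqrt n/32$.

## Discussion

Knol and Ten Berge offered least squares as an alternative to the smoothing procedures then in use. Under the assumptions of Theorem 1(a), no smoothing procedure comes closer to $R$ by more than a constant factor in any unitarily invariant norm. The two older procedures can be worse by a factor of order $n$. Since the comparison is with all proper correlation matrices, holding the complete variables fixed also costs at most a constant factor.

Their report ends by asking for a solution with $G\ge\delta I$, so that it can be inverted. That solution is $\delta I$ plus the solution of (1) for $R-\delta I$. If $R$ satisfies (4) with parameters $(t,\mu)$ and $\delta<\mu$, then $R-\delta I$ satisfies it with $(t+\delta,\mu-\delta)$. The proofs of Theorem 1(a), (b) and (d) therefore carry over when $n_1\le N/K$ and $0\le\delta\le\psi/8$. The iteration is then applied to $R-\delta I$, and the comparison in (a) is with correlation matrices $G\ge\delta I$, which include $C$.

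The constant $K$ has not been optimized, although Theorem 2 gives explicit bounds for any matrix for which (4) has been checked. The statistical results assume independent missingness, and Theorem 1(a) leaves open a large fixed block in the range $N/K<n_1<n<KN$. Finally, the convergence rate concerns iteration (2). No rate is claimed for the row-wise algorithm of Knol and Ten Berge.
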